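# Optimal evaluation exponents for $\ell_p$-stationarity, $p>2$, in high-dimensional derivative-free composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+h$ on $\mathbb R^n$. The function $f$ is available through exact values and has a Lipschitz–Hölder gradient with exponent $\beta$. The function $h$ is known, convex and possibly nonseparable. Both are bounded below, and the problem constants are known. When stationarity is measured in the $\ell_p$-norm, $2<p\le\infty$, we give a randomized method that reaches tolerance $\epsilon$ with $O(\epsilon^{-\nu})$ values of $f$, up to logarithms of $n$ and $1/\epsilon$, where
$$\nu=\max\Big\{\frac{1+\beta}{\beta},\ 3+\frac4{p-2}\Big\}.$$
No sparsity is assumed. For $h=0$, a block coordinate method attains an explicit exponent $\nu_0\le\nu$. We prove that both exponents are optimal among all randomized algorithms once $n$ exceeds a polynomial in $1/\epsilon$. In this regime, the composite problem has the same exponent with and without derivatives exactly when $\beta\le 1/2-1/p$.

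**Keywords:** derivative-free optimization; worst-case evaluation complexity; composite minimization; Hölder gradient; lower bounds.

**AMS Subject Classification:** 90C56; 90C60; 90C26; 68Q25.

## 1 Introduction

This paper concerns the problem
$$\text{Minimize } F(x):=f(x)+h(x)\ \text{ subject to } x\in\mathbb R^n. \tag{1.1}$$
The gradient of $f$ has modulus of continuity $Lt+Mt^\beta$, as happens for the sum of a function with Lipschitz gradient and one with Hölder gradient. Only values of $f$ can be computed. The convex function $h$ is given explicitly and may be nonsmooth, nonseparable or the indicator of a set.

In [1], Amaral proposed a cyclic block method with finite differences for (1.1). It meets a sup-norm stopping test within $O(\epsilon^{-(1+\beta)/\beta})$ cycles, which is the order known for the gradient method [15]. The evaluation bound in [1, Theorem 4] has the same order, but it leaves out the values spent on difference quotients, at least $n$ per cycle. This raises the question that we answer: can that order be attained when every value of $f$ is counted, and if not, what is the true cost?

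For the Euclidean norm and $\beta=1$, the answer is known. The methods of [10, 11] use $O(n\epsilon^{-2})$ values. In [12], this is shown to be optimal for deterministic methods in high dimension, and the same result for randomized methods is credited to Xia and Yuan. The factor $n$ has been reduced under additional structure, such as sparse gradients [5, 13] or a small curvature trace [12].

In [14], Xie, Bi and Liu showed that a sup-norm residual can remove the polynomial dependence on $n$ in stochastic first-order optimization. For Lipschitz gradients they use $O((\log n)^{2/3}\epsilon^{-10/3})$ stochastic gradients. In the Euclidean stochastic setting with mean-squared smoothness, the optimal order is $\epsilon^{-3}$ [3, 9]. That lower bound relies on oracle noise and does not apply to exact values.

In this work we measure stationarity in the $\ell_p$-norm, $2<p\le\infty$. Put
$$q=\frac{1+\beta}{\beta},\qquad r=\frac{2p}{p-2}\quad(r=2\text{ if }p=\infty),$$
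$$\nu=\max\{q,\ r+1\},\qquad \nu_0=\max\Big\{q,\ 3+\frac{r-2}{1+\beta},\ r\Big\}. \tag{1.2}$$
Suppose that $f$ and $h$ are bounded below and that the problem constants are known. Up to logarithms of $n$ and $1/\epsilon$, we prove the following.

- A randomized method solves (1.1) with $O(\epsilon^{-\nu})$ values of $f$, in every dimension (Theorem 1).
- For $h=0$, a block coordinate method needs only $O(\epsilon^{-\nu_0})$ values (Theorem 2).
- If $n$ exceeds a polynomial in $1/\epsilon$, no randomized algorithm improves either exponent. Bound constraints already force $\nu$. When gradients are available, the optimal exponent is $q$ (Theorem 3).

Thus, in the sup-norm, the order in [1] can be attained with all evaluations counted and only logarithmic dependence on $n$ if and only if $\beta\le1/2$. For finite $p$, the convex term can raise the exponent, which does not happen when gradients are available.

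**Table 1.** The exponent $q$ and the pairs $(\nu,\nu_0)$.

| $\beta$ | $q$ | $p=\infty$ | $p=6$ | $p=4$ |
|---|---|---|---|---|
| $1$ | $2$ | $(3,3)$ | $(4,7/2)$ | $(5,4)$ |
| $1/2$ | $3$ | $(3,3)$ | $(4,11/3)$ | $(5,13/3)$ |
| $1/4$ | $5$ | $(5,5)$ | $(5,5)$ | $(5,5)$ |

The upper bounds combine known tools: random-sign sketches [7], thresholding [8], nested estimates of gradient differences [9, 16] and non-Euclidean proximal terms [14]. The lower bounds are the main work. They use the idea of a function that reveals its parameters one at a time [6], and an adaptive sensing bound in the spirit of [2]. The chain of [6] gives the exponent $q$ for $\beta=1$, and [17] gives it for Hölder gradients and deterministic methods that see only derivatives. We replace the chain by a tree with a separate length scale at each level. Inside it, a dense part of the gradient hides the few large entries and is renewed many times.

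Section 2 fixes the setting. Section 3 describes the methods, and Section 4 bounds their cost. Section 5 constructs the worst-case examples. Section 6 contains final remarks.

## 2 Notation and auxiliary results

We write $\|\cdot\|$ for the Euclidean norm and $p'$ for the exponent conjugate to $p$, so that $\|\cdot\|_p\le\|\cdot\|\le\|\cdot\|_{p'}$. Note that $1/r=1/2-1/p$ and $2r/p=r-2$. A point $x$ is *$\epsilon$-stationary* if
$$\|\nabla f(x)+w\|_p\le\epsilon\quad\text{for some } w\in\partial h(x).$$

**Assumption 1.** *The function $f:\mathbb R^n\to\mathbb R$ is differentiable, and there are $L\ge0$, $M>0$ and $\beta\in(0,1]$ such that*
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M\|x-y\|^\beta\quad\text{for all }x,y.$$

**Assumption 2.** *The function $h$ is proper, closed and convex, and $F(x^0)-\inf f-\inf h\le\Delta$ for a given point $x^0$ and number $\Delta\in(0,\infty)$.*

For $h=0$, this is the usual bound on the initial gap. When both terms are nonnegative, any $\Delta\geq F(x^0)$ will do.

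An algorithm knows $h$, $x^0$ and all the constants. It may use random numbers and evaluate $f$ exactly at any point of $\mathbb R^n$. Its cost is the number of these evaluations.

Let $G$ be the unique positive solution of $G=L\Delta/G+M(\Delta/G)^\beta$. For $L=0$, we have $G=M^{1/(1+\beta)}\Delta^{\beta/(1+\beta)}$. Define
$$\kappa=\frac G\epsilon,\qquad \delta(t)=\frac\Delta G\Big(\frac tG\Big)^{1/\beta}\quad(0<t\le G),$$
so that $t\,\delta(t)=\Delta(t/G)^q$. We assume $\kappa\ge1$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $0<t\le G$ and $\|s\|\le\delta(t)$, then*
$$\|\nabla f(x+s)-\nabla f(x)\|\le t,\qquad |f(x+s)-f(x)-\langle\nabla f(x),s\rangle|\le t\|s\|.$$
*(b) If $F(x)\le F(x^0)$, then $\|\nabla f(x)\|\le2G$.*

*Proof.* Since $(t/G)^{1/\beta}\le t/G$, the definition of $G$ gives $L\delta(t)+M\delta(t)^\beta\le t$. This proves the first inequality in (a), and integration gives the second.

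In (b), we have $f(x)\le F(x^0)-\inf h\le\inf f+\Delta$. By (a), a step of length $\delta(G)=\Delta/G$ along $-\nabla f(x)$ lowers $f$ by at least $(\|\nabla f(x)\|-G)\Delta/G$. This cannot exceed $\Delta$. □

## 3 Derivative-free methods with gradient tracking

Assumptions 1 and 2 hold in this section and the next.

We first estimate $d=\nabla f(x)-\nabla f(z)$, given a bound $\|d\|\le H$, an accuracy $0<\eta\le\min\{H,G\}$ and a number $\zeta\in(0,1)$. Set
$$\tau=\frac\eta3\Big(\frac\eta H\Big)^{2/(p-2)},\qquad m=\Big\lceil\frac{8H^2}{\tau^2}\ln\frac{2n}\zeta\Big\rceil,\qquad \alpha=\frac1{\sqrt n}\,\delta\Big(\frac{\tau}{4\sqrt n}\Big).$$
Draw independent uniform vectors $u^1,\dots,u^m\in\{-1,1\}^n$ and form
$$\bar d=\frac1m\sum_{j=1}^m\frac{f(x+\alpha u^j)-f(x)-f(z+\alpha u^j)+f(z)}{\alpha}\,u^j.$$
The estimate $\hat d$ is $\bar d$ with all entries of magnitude at most $2\tau$ set to zero. To estimate $d=\nabla f(x)$, omit the terms in $z$.

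**Lemma 2.** *The estimate uses $O((H/\eta)^r\ln(2n/\zeta))$ values, and $\|\hat d-d\|_p\le\eta$ with probability at least $1-\zeta$.*

*Proof.* The count follows from $H^2/\tau^2=9(H/\eta)^r$. By Lemma 1(a), each quotient is within $\tau/2$ of $\langle d,u^j\rangle$. For fixed $i$,
$$\frac1m\sum_j\langle d,u^j\rangle u^j_i-d_i=\frac1m\sum_j\sum_{l\ne i}d_l\,u^j_lu^j_i,$$
and the signs $u_l^ju_i^j$ are independent. By Hoeffding's inequality, this exceeds $\tau/2$ in magnitude with probability at most $2\exp(-m\tau^2/(8H^2))\le\zeta/n$. Hence $\|\bar d-d\|_\infty\le\tau$ with probability at least $1-\zeta$.

On this event, a retained entry has error at most $\tau\le|d_i|$, and a discarded entry has error $|d_i|\le3\tau$. So $\|\hat d-d\|_\infty\le3\tau$ and $\|\hat d-d\|\le H$. It follows that $\|\hat d-d\|_p\le(3\tau)^{1-2/p}H^{2/p}=\eta$. □

Small differences are therefore cheaper to estimate than whole gradients. The next procedure uses this at every scale.

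**Tracker with accuracy $\lambda\le G$ in the $\ell_p$-norm.** Put $H_j=4G2^{-j}$. Let $J$ be the first index with $H_J\le\lambda/2$, and use $\eta=\lambda/(2J+2)$ in all estimates. Initially $z^0=\dots=z^J=x^0$, and $g^0=\dots=g^J$ is one estimate of $\nabla f(x^0)$ with bound $H_0$. A call at $x$ proceeds as follows.

**Step 1:** Find the smallest $j\in\{1,\dots,J\}$ with $\|x-z^j\|>\delta(H_j/2)$. If there is none, go to Step 3.

**Step 2:** Compute an estimate $\hat d$ of $\nabla f(x)-\nabla f(z^{j-1})$ with bound $H_{j-1}$. For all $i\ge j$, set $z^i=x$ and $g^i=g^{j-1}+\hat d$.

**Step 3:** Return $g^J$.

We say that an estimate *fails* if its bound $H$ is valid but its error exceeds $\eta$. The symbol $\widetilde O$ hides constants and powers of logarithms, with constants and powers depending only on $\beta$ and $p$.

**Lemma 3.** *Suppose the tracker is called at most $N$ times, at points with $F(x)\le F(x^0)$ that lie in order on a path of length at most $\Lambda$ from $x^0$. If no estimate fails, every answer is within $\lambda$ of $\nabla f(x)$ in the $\ell_p$-norm. The number of values used is*
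$$\widetilde O\Big(\Big(\frac G\lambda\Big)^r+\max_{\lambda/8\le t\le G}\Big(\frac t\lambda\Big)^r\min\Big\{N,\frac\Lambda{\delta(t)}\Big\}\Big), \tag{3.1}$$
*where the logarithms are those of $n$, $G/\lambda$ and $1/\zeta$.*

*Proof.* The bound in Step 2 is valid by Lemma 1(b) if $j=1$, and by the minimality of $j$ and Lemma 1(a) otherwise. By induction over the calls, $\|g^i-\nabla f(z^i)\|_p\le(i+1)\eta$ for all $i$. In Step 3 we have $\|x-z^J\|\le\delta(H_J/2)$, so the error is at most $(J+1)\eta+H_J/2\le\lambda$.

Let $t=H_j/2\in[\lambda/8,G]$. Index $j$ is selected only if the path has advanced by more than $\delta(t)$ since $z^j$ was last set. This occurs at most $\min\{N,\Lambda/\delta(t)\}$ times, and each occurrence costs $\widetilde O((t/\lambda)^r)$ by Lemma 2. Sum over $j$ and add the initial estimate. □

**Algorithm 1 (composite problems).** Put $\lambda=\epsilon/5$, start a tracker with accuracy $\lambda$ in the $\ell_p$-norm, and set $k=0$.

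**Step 1:** Call the tracker at $x^k$, obtaining $g$.

**Step 2:** Let $x^{k+1}=x^k+s^k$, where $s^k$ solves
$$\min_{\|s\|\le\delta(\lambda)}\ \langle g,s\rangle+h(x^k+s)+3\lambda\|s\|_{p'}. \tag{3.2}$$

**Step 3:** If $\|s^k\|<\delta(\lambda)$, return $x^{k+1}$. Otherwise increase $k$ by one and go to Step 1.

Problem (3.2) is convex, has a solution by compactness, and uses no value of $f$.

*Remark 1.* We solve (3.2) in all variables because blockwise optimality does not certify stationarity for a nonsmooth, nonseparable $h$. For $f=0$ and $h(x)=2|x_1-x_2|+|x_1+x_2-2|$, the origin is optimal along both axes, yet all its subgradients have sup-norm at least one. The passage from block to full stationarity in [1, Remark 3] therefore needs a further hypothesis on $h$.

When $h=0$, many moderate partial derivatives allow a longer step than a single large one. The next method requests a high accuracy only when such a step, or termination, will follow.

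**Algorithm 2 (block descent for $h=0$).** Put $I=\lfloor\log_2n\rfloor$ and
$$\bar\epsilon=\frac{\epsilon}{4(I+1)},\qquad\lambda_i=\bar\epsilon\,2^{-i/p},\qquad a_i=2^{i/2}\lambda_i=\bar\epsilon\,2^{i/r}\qquad(0\le i\le I).$$
For each $i$ with $a_i\le G$, start a tracker with accuracy $\lambda_i$ in the sup-norm. Set $k=0$.

**Step 1:** Call the trackers at $x^k$ in increasing order of $i$, until one returns a vector $g$ with at least $2^i$ entries of magnitude at least $3\lambda_i$. If none does, return $x^k$.

**Step 2:** Choose a block $S$ of $2^i$ such entries. With $e_l$ denoting the coordinate vectors, set
$$x^{k+1}=x^k-\delta(a_i)\,2^{-i/2}\sum_{l\in S}\operatorname{sign}(g_l)\,e_l.$$
Increase $k$ by one and go to Step 1.

## 4 Convergence and complexity analysis

Fix $\theta\in(0,1)$. In this section, $\widetilde O$ hides powers of $\log(2n\kappa/\theta)$. The parameter $\zeta$ of the estimates is specified in each proof.

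**Theorem 1.** *Let Assumptions 1 and 2 hold, with $2<p\le\infty$ and $\kappa\ge1$. With probability at least $1-\theta$, Algorithm 1 returns an $\epsilon$-stationary point after at most $1+(5\kappa)^q$ iterations and $\widetilde O(\kappa^\nu)$ evaluations of $f$.*

*Proof.* Suppose that no estimate has failed so far and that $F(x^k)\le F(x^0)$. Lemmas 1 and 3, followed by comparison with $s=0$ in (3.2), give
$$F(x^{k+1})-F(x^k)\le\langle g,s^k\rangle+2\lambda\|s^k\|_{p'}+h(x^{k+1})-h(x^k)\le-\lambda\|s^k\|.$$
By induction, the iterates stay in the initial level set and their path has length at most $\Delta/\lambda$. At most $\Delta/(\lambda\delta(\lambda))=(5\kappa)^q$ iterations do not stop.

The first failure, if there is one, is thus among the first $2+(5\kappa)^q$ estimates. With $\zeta=\theta/(2+(5\kappa)^q)$, it occurs with probability at most $\theta$. Assume that it does not occur.

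At the last iteration, the constraint in (3.2) is inactive. Hence $\|g+w\|_p\le3\lambda$ for some $w\in\partial h(x^{k+1})$. Lemmas 1 and 3 then give $\|\nabla f(x^{k+1})+w\|_p\le5\lambda=\epsilon$.

The expression maximized in (3.1) is at most $(t/\lambda)^r(G/\lambda)(G/t)^{1/\beta}$. This is monotone in $t$. It is $O(\kappa^q)$ at $t=\lambda/8$ and $O(\kappa^{r+1})$ at $t=G$. □

With $g=\nabla f(x^k)$, the same proof shows that $O(\kappa^q)$ gradients suffice.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $h=0$. With probability at least $1-\theta$, Algorithm 2 returns a point with $\|\nabla f\|_p\le\epsilon$ after $\widetilde O(\kappa^{\nu_0})$ evaluations of $f$.*

*Proof.* Put $\bar\kappa=G/\bar\epsilon$, and suppose that no estimate has failed so far. Along a step of index $i$, the directional derivative at $x^k$ is at most $-2\lambda_i2^{i/2}=-2a_i$. By Lemma 1(a), the step lowers $f$ by at least
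$$a_i\delta(a_i)=\Delta(a_i/G)^q.$$
Since $a_i\ge\bar\epsilon$, there are at most $\bar\kappa^q$ steps, with total length at most $\Delta/\bar\epsilon$. As before, the choice $\zeta=\theta/((I+1)(2+\bar\kappa^q))$ excludes all failures with probability at least $1-\theta$.

At termination, the $2^i$-th largest entry of $\nabla f(x^k)$ in magnitude is at most $4\lambda_i$ for every $i\le I$. If $a_i\le G$, this follows from Step 1. Otherwise Lemma 1(b) bounds the entry by $2G2^{-i/2}<2\lambda_i$. The entries of ranks $2^i,\dots,2^{i+1}-1$ therefore have $\ell_p$-norm at most $4\bar\epsilon$. Summing over $i$ gives $\|\nabla f(x^k)\|_p\le\epsilon$.

Except in the last iteration, a call to tracker $i$ is followed by a step of index at least $i$. So this tracker receives at most $2(G/a_i)^q$ calls. Write $a=a_i/\bar\epsilon\in[1,\bar\kappa]$, and note that $(\bar\epsilon/\lambda_i)^2=a^{r-2}$. Apply (3.1) for the sup-norm, where the exponent is $2$, with $t=u\bar\epsilon$. The cost of tracker $i$ is
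$$\widetilde O\Big(\bar\kappa^r+\max_{0<u\le\bar\kappa}\frac{\bar\kappa^q\,u^2a^{r-2}}{\max\{a^q,u^{1/\beta}\}}\Big).$$
Denote the denominator by $X\in[1,\bar\kappa^q]$. The fraction is at most
$$\bar\kappa^q\min\{\bar\kappa,X^\beta\}^2X^{(r-2)/q-1}.$$
This is monotone on each side of $X=\bar\kappa^{1/\beta}$. Its values at $X=1$, $\bar\kappa^{1/\beta}$ and $\bar\kappa^q$ are $\bar\kappa^q$, $\bar\kappa^{3+(r-2)/(1+\beta)}$ and $\bar\kappa^r$. Summing over the trackers completes the proof. □

## 5 Worst-case examples

An algorithm has *budget* $Q$ if it makes at most $Q$ evaluations on every run. Its output need not have been evaluated. Algorithms 1 and 2 fit this definition if they are stopped when their bounds are reached.

**Theorem 3.** *For every $\beta\in(0,1]$ and $p\in(2,\infty]$ there is a constant $C$ with the following property. Let $L=0$, $\kappa\ge C$ and $n\ge\kappa^C$. For a given $h$, consider a randomized algorithm with budget $Q$ that returns an $\epsilon$-stationary point with probability at least $2/3$, for every $f$ satisfying Assumptions 1 and 2.*

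*(a) If $h=0$, then $Q\ge\kappa^{\nu_0}/(\log\kappa)^C$.*

*(b) If $h$ is the indicator of a suitable, possibly unbounded, box, then $Q\ge\kappa^{\nu}/(\log\kappa)^C$.*

*(c) If $h=0$ and each evaluation also returns the gradient, then $Q\ge\kappa^q/(\log\kappa)^C$. Here $n\ge C\log^2\kappa$ suffices.*

The class with $L>0$ contains the class with $L=0$. So the exponents of $1/\epsilon$ are optimal for all fixed $L$, $M$ and $\Delta$.

We construct the examples in a convenient scale, with $x^0=0$, and rescale at the end. Auxiliary symbols from Sections 3 and 4 are reused. The constants $c,C>0$ depend only on $\beta$ and $p$, and the integer $k$ is sufficiently large. We write $[\Theta]$ for the $\beta$-Hölder constant of $\nabla\Theta$.

**Keys, gates and slopes.** Let $\sigma(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Its derivative is Lipschitz and equals $\pi\sqrt{\sigma(1-\sigma)}$. For $t\ge0$, put
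$$\varphi(t)=\int_0^t\sigma(4u)(1-\sigma(u-3))\,du,\qquad\psi(t)=\int_0^t\sigma(u-1)\,du.$$

Fix integers $0\le\ell\le k$ and $m\ge1$. Consider a tree whose root has level $k$. Nodes of level $j>\ell$ have two children, nodes of level $1\le j\le\ell$ have one, and the leaves have level $0$.

The variable $z$ consists of two blocks in $\mathbb R^m$ for each level. A second child uses the second block of its level, and every other node uses the first. Write $z_v$ for the block used by node $v$.

A node $v$ of level $j$ has a *key* $w_v$, drawn independently and uniformly from the sphere of radius $2^j$ in $\mathbb R^m$. With $t_v=2^{-j}\|z_v-w_v\|$, its *gate* and *slope* are
$$\chi_v(z)=1-\sigma(4t_v-1),\qquad P_v(z)=2^j\varphi(t_v)\in[0,4\cdot2^j].$$
The gate is nonzero only if $t_v<1/2$, which forces the angle between $z_v$ and $w_v$ to be below $\pi/6$. A cap $\{\langle\cdot,e\rangle\ge t\}$ of the unit sphere has measure at most $e^{-mt^2/2}$ [4, Lemma 2.2]. Thus, for fixed $z$,
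$$\mathbb P(\chi_v(z)\ne0)\le e^{-3m/8}. \tag{5.1}$$

Let $W(z)$ be the sum of $2^j\psi(2^{-j}\|z_*\|)$ over all blocks $z_*$, where $j$ is the level of the block. Let $\partial_v$ denote differentiation along the unit vector $e_v=(z_v-w_v)/\|z_v-w_v\|$ in the block of $v$. Then
$$\partial_vP_v\ge0,\qquad\partial_vW\ge0,\qquad\partial_v(P_v+W)\ge\tfrac13\ \text{ if }\chi_v\le\tfrac12. \tag{5.2}$$
Indeed, $\partial_vP_v=\varphi'(t_v)$, and
$$\partial_vW\ge\psi'(2^{-j}\|z_v\|)\,\frac{\|z_v\|-2^j}{\|z_v\|+2^j}\ge0.$$
If $\chi_v\le1/2$, then $t_v\ge1/4$. For $t_v\le3$ we have $\varphi'(t_v)=1$. For $t_v>3$ we have $\|z_v\|\ge2^{j+1}$, and so $\partial_vW\ge1/3$.

**The tree function.** A node of level $\ell$, together with its descendants, is a *stage*. Number the $K=2^{k-\ell}$ stages from left to right. Stage $i$ carries functions $\gamma_i(y)\in[0,1]$ and $\Psi_i(y)$ of a further variable $y$.

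Define a *switch* by $\mathcal S_\chi(A,B)=(1-\chi)A+\chi B$, and put $V_j=648(j+1)2^j$. For a node $v$ of level $j$, let
$$\Phi_v=\begin{cases}
\mathcal S_{\gamma_i}(4,\,P_v), & v\text{ is the leaf of stage }i,\\[2pt]
\mathcal S_{\chi_u}(\Phi_u+5\cdot2^j,\,P_v), & v\text{ has one child }u,\\[2pt]
\mathcal S_{\chi_{u'}}\big(\mathcal S_{\chi_u}(\Phi_u+V_{j-1}+2^j,\,\Phi_{u'})+5\cdot2^j,\,P_v\big), & v\text{ has children }u,u'.
\end{cases} \tag{5.3}$$
If $v$ is the top node of stage $i$, we also add $\Psi_i(y)$ to $\Phi_v$. Let $\Phi$ be the function of the root. Informally, descent visits the children in order and then follows $P_v$ to the key of their parent.

In the *plain* tree, $\ell=0$, $\gamma_i\equiv1$ and $\Psi_i\equiv0$, and there is no variable $y$.

In the *masked* tree, we choose an integer $s\ge1$ and put
$$T=2^k,\quad H=T^{1/q},\quad D=2^\ell,\quad\lambda=s^{-1/p},\quad a=\lambda\sqrt s=s^{1/r},\quad b=\frac{160D}{\lambda s}.$$
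We require
$$a\le H,\qquad H^{1/\beta}\le D\le T. \tag{5.4}$$
There are two variants.

- *Free variant:* we require $a^q\le D$, and take $b'=b$ and $h=0$.
- *Box variant:* we take $b'=bT/D$, and $h$ is the indicator of $\{\|y\|_\infty\le b\}$.

Here $y\in\mathbb R^N$, and its coordinates are divided into $s$ equal groups. Independently for each stage, the set $S_i$ contains one uniformly random index from each group, and $\xi_i\sim\mathcal N(0,H^2I_N/N)$. Let
$$\operatorname{cl}_\rho(t)=\int_0^t\big(1-\sigma(|u|/\rho-1)\big)\,du.$$
This function is the identity on $[-\rho,\rho]$ and is bounded by $2\rho$ in magnitude. Define
$$\gamma_i(y)=\sigma\Big(\frac4s\sum_{l\in S_i}\sigma\Big(\frac{2|y_l|}b-1\Big)-1\Big),$$
$$\Psi_i(y)=321D-\lambda\sum_{l\in S_i}\operatorname{cl}_{b'}(y_l)-\operatorname{cl}_T(\langle\xi_i,y\rangle).$$

The data are *admissible* if $\|\xi_i\|\le2H$ and $\|\xi_i\|_p\le1/12$ for all $i$. A point $y$ is *regular* if $|\langle\xi_i,y\rangle|\le1$ for all $i$ and, in the box variant, $\|y\|_\infty\le b$. At regular points, $0\le\Psi_i\le642D$.

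Since $V_j-2V_{j-1}=648\cdot2^j$, induction gives the following at regular points, and everywhere for the plain tree. For each node $v$ of level $j$, and each switch $\mathcal S_{\chi}(A,B)$ in its definition that is controlled by a gate,
$$0\le\Phi_v,A,B\le V_j,\qquad A-B\ge2^j. \tag{5.5}$$

**Lemma 4.** *For the plain tree, and for the masked tree with admissible data, the following bounds hold on the whole space:*
$$|\Phi|\le Ck2^k,\qquad\|\nabla\Phi\|\le Ck^22^{k\beta},\qquad[\Phi]+[W]\le Ck^3.$$

*Proof.* A gradient that is bounded by $\alpha_1$ and is $\alpha_2$-Lipschitz has Hölder constant at most $2\alpha_1^{1-\beta}\alpha_2^\beta$. Hence $[P_v]\le C$ and $[W]\le Ck$. Since $b\sqrt s=160D/a\ge1$, the gradients of $\gamma_i$ and of the leaf switches are bounded by $C$ and are $C$-Lipschitz.

The gradient of the sum in $\Psi_i$ is bounded by $a$ and is $(C\lambda/b')$-Lipschitz. Its Hölder constant is thus at most $C(a^q/D)^\beta$ in the free variant and $C(a^q/T)^\beta$ in the box variant. For the last term of $\Psi_i$, the corresponding bound is $C(H^q/T)^\beta$. Using (5.4), we obtain
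$$|\Psi_i|\le CT\le CD^{1+\beta},\qquad\|\nabla\Psi_i\|\le3H\le3D^\beta,\qquad[\Psi_i]\le C. \tag{5.6}$$

Now let $\Theta=\mathcal S_\chi(A,B)$, where $0\le\chi\le1$ and $\nabla\chi$ is bounded by $C/\rho$ and is $(C/\rho^2)$-Lipschitz. With $U=A-B$,
$$\nabla\Theta=(1-\chi)\nabla A+\chi\nabla B-U\nabla\chi. \tag{5.7}$$
The increment of $\nabla\Theta$ between $x$ and $x'$ is a convex combination of the increments of $\nabla A$ and $\nabla B$, plus a remainder. The remainder consists of $(\chi(x')-\chi(x))\nabla U(x')$ and the increment of $-U\nabla\chi$. Its norm is at most
$$C\big(\sup\|\nabla U\|+\rho^{-1}\sup|U|\big)\min\{1,\|x-x'\|/\rho\}.$$
Consequently,
$$[\Theta]\le\max\{[A],[B]\}+C\big(\rho^{-\beta}\sup\|\nabla U\|+\rho^{-1-\beta}\sup|U|\big). \tag{5.8}$$

At level $j\ge1$, we have $\rho=2^{j-1}$. The branches are bounded in magnitude by $V_j$ if $j\le\ell$, and by $V_j+CT$ otherwise. Both bounds are at most $Ck2^{j(1+\beta)}$. By (5.6), (5.7) and induction, the gradients of the branches are bounded by $Ck^22^{j\beta}$. So each switch adds at most $Ck^2$ in (5.8). At most $2k$ such switches are nested, and the three claims follow. □

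**Lemma 5.** *There is $\eta=ck^{-3}$ such that the following holds wherever the gate of the root vanishes.*

*(a) For the plain tree, $\|\nabla(\Phi+W)\|>\eta$.*

*(b) For the masked tree with admissible data and regular $y$, either $\|\nabla_z(\Phi+W)\|>\eta$, or the vector $(\partial\Phi/\partial y_l)_{l:\,|y_l|<b}$ has $\ell_p$-norm at least $1/6$.*

*Proof.* For $l\in S_i$ we have $|\partial\gamma_i/\partial y_l|\le2\pi^2/(sb)$. Hence
$$\Big|\frac{\partial}{\partial y_l}\mathcal S_{\gamma_i}(4,P_v)\Big|\le\frac{80}{sb}\le\frac\lambda2, \tag{5.9}$$
and this derivative is zero for $l\notin S_i$. The gates do not depend on $y$, so the $y$-gradient of every branch has $\ell_p$-norm at most $2$. By (5.5) and (5.7), its $z$-gradient at the given point has norm at most $\Gamma:=Ck^2\ge2$. Take $\eta=1/(16k\Gamma)\le1/12$, and suppose that $\|\nabla_z(\Phi+W)\|\le\eta$.

Starting from $\Phi$, we repeatedly replace the outermost gate switch $\mathcal S_{\chi_u}(A,B)$ by $A$ if $\chi_u\le1/2$ at the given point, and by $B$ otherwise. Additive constants and terms $\Psi_i$ are kept. Let $\Theta$ and $\Theta^*$ be the functions before and after one replacement, and let $\mu=\min\{\chi_u,1-\chi_u\}$.

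If $\mu=0$, the gradient is unchanged. Otherwise, (5.5), (5.7) and the formula for $\sigma'$ give
$$\nabla\Theta=\nabla\Theta^*+\alpha e_u\pm\mu(\nabla A-\nabla B),\qquad\alpha=(A-B)\|\nabla\chi_u\|\ge\sqrt\mu.$$
By (5.3), $A$ and $B$ depend on the block of $u$ only through $P_u$, with nonnegative coefficients. Thus $\partial_uA$, $\partial_uB$ and $\partial_uW$ are nonnegative. This has two consequences. First, (5.7) gives $\partial_u(\Theta+W)\ge\alpha$, so that
$$\mu\le\|\nabla_z(\Theta+W)\|^2.$$
Second, adding $\alpha e_u$ to $\nabla_z(\Theta^*+W)$ cannot reduce its norm. Therefore
$$\|\nabla_z(\Theta^*+W)\|\le\|\nabla_z(\Theta+W)\|+2\Gamma\mu,\qquad\|\nabla_y\Theta^*-\nabla_y\Theta\|_p\le2\Gamma\mu.$$
There are at most $2k$ replacements, and $2k\cdot2\Gamma(2\eta)^2=\eta$. By induction, the final function $\Theta$ satisfies
$$\|\nabla_z(\Theta+W)\|\le2\eta<\tfrac13,\qquad\|\nabla_y\Theta-\nabla_y\Phi\|_p\le\eta.$$

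Whenever the replacements reach a function $\Phi_v$, we have $\chi_v\le1/2$. This holds at the root by hypothesis and below it by (5.3). So (5.2) rules out ending at a slope $P_v$, or at a leaf with $\gamma_i(y)=1$. This proves (a).

In (b), it follows that $\Theta=\mathcal S_{\gamma_i}(4,P_v)+\Psi_i+\text{const}$ for a stage with $\gamma_i(y)<1$. More than $s/2$ indices $l\in S_i$ must then satisfy $|y_l|<b$. For each of them, (5.9) gives $\partial\Theta/\partial y_l+(\xi_i)_l\le-\lambda/2$. On these indices, $\nabla_y\Phi$ has $\ell_p$-norm at least
$$\tfrac12\,2^{-1/p}-\|\xi_i\|_p-\eta\ge\tfrac16.\qquad\square$$

**What the evaluations reveal.** List the nodes in postorder: first subtree, second subtree, parent. By (5.3), the slope of a nonleaf node occurs in $\Phi$ only multiplied by the gate of the preceding node. Likewise, for $i>1$, the leaf switch of stage $i$ and the term $\Psi_i$ occur only multiplied by the gate of the node preceding that leaf.

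Let $\Phi^{(v)}$ be obtained from $\Phi$ by replacing the gates of $v$ and of all later nodes by zero. It involves only the keys up to $v$, and the stages whose leaves are not later than $v$. A gate has zero gradient wherever it vanishes. So $\Phi^{(v)}$ and $\Phi$ have the same value and gradient wherever the replaced gates vanish.

From now on, the output of an algorithm is counted as query $Q+1$.

**Lemma 6.** *Consider the plain tree with $m=8k$, and an algorithm making $Q\le2^k$ evaluations of $\Phi$ and $\nabla\Phi$. The gate of the root vanishes at its output with probability at least $1-4^{k+1}e^{-3k}$.*

*Proof.* Let $v_1,v_2,\dots$ be the $2^{k+1}-1\ge Q+1$ nodes. Simulate the algorithm, answering query $t$ from $\Phi^{(v_t)}$. Then query $t$ is independent of the keys of $v_t,v_{t+1},\dots$. By (5.1) and a union bound, with the stated probability all their gates vanish at query $t$, for every $t\le Q+1$. On this event, the simulated and true runs agree by induction. □

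The next lemma shows that $\xi_i$ hides $S_i$. It is a variant of the adaptive sensing bounds in [2] that also allows membership tests.

**Lemma 7.** *Let $(S,\xi)$ be distributed as the data of one stage, and let $g=\lambda\mathbf 1_S+\xi$. In each of $t_0$ rounds, a procedure adaptively chooses a vector $y$ and a set $E$ of at most $\bar E$ indices, where $\bar E\ge1$. It is told $\langle g,y\rangle$ and $S\cap E$. If*
$$1\le t_0\le10^{-7}H^2/\lambda^2,\qquad 400\,t_0\bar E\le N/s,$$
*then it is told more than $s/4$ distinct elements of $S$ with probability at most $1/20$.*

*Proof.* We may assume that the procedure is deterministic. We may also assume that its vectors $y^t$ are orthonormal: apply Gram–Schmidt, inserting a new direction whenever a vector is redundant. Given $S$ and the past, $\langle\xi,y^t\rangle$ then has law $\mathcal N(0,H^2/N)$.

The *mass* of a group is the sum of $(y^t_l)^2$ over all rounds $t$ and all indices $l$ of the group. The masses add up to $t_0$. So at most $s/400$ groups have mass above $\mu:=400t_0/s$.

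Fix a group, and condition on the elements of $S$ in the other groups. Modify the procedure in two ways. It stops before any round that would raise the mass of this group above $\mu$, and its membership answers omit this group. Let $U$ be the union of its sets $E$. If the original procedure finds the element $l$ of this group and gives the group mass at most $\mu$, then $l\in U$.

Let $\mathbb P_l$ be the law of the modified transcript when the element is $l$. Let $\mathbb P_0$ be its law when that element is deleted from $S$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_l)=\frac{\lambda^2N}{2H^2}\,\mathbb E_0\sum_t(y^t_l)^2.$$
The average over the $N/s$ possible indices is at most $\lambda^2s\mu/(2H^2)\le2\cdot10^{-5}$. By the inequalities of Pinsker and Jensen,
$$\frac sN\sum_l\mathbb P_l(l\in U)\le\frac sN\,\mathbb E_0|U|+\sqrt{10^{-5}}\le\frac1{400}+\sqrt{10^{-5}}.$$
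The expected number of elements found is therefore at most $s(1/200+\sqrt{10^{-5}})<s/80$. Apply Markov's inequality. □

Distant queries could test many coordinates at once, or make $\langle\xi_i,y\rangle$ large. We neutralize them by replacing the masked tree with a deeper plain tree where $\|y\|$ is large.

**Lemma 8.** *Fix either variant, with parameters satisfying (5.4). There is a random function $f$, in dimension at most $T^C$, with the following property. For every algorithm with budget $Q\le cKH^2a^{r-2}$, with probability at least $4/5$,*
$$[f]\le Ck^3,\qquad f(0)-\inf f\le CkT,$$
*and the output is not $ck^{-4}$-stationary for $f+h$.*

*Proof.* Put $t_0=\lfloor10^{-7}H^2/\lambda^2\rfloor$. Since $\lambda^{-2}=a^{r-2}$, we may assume $Q+1\le Kt_0/2$. Let $k'=\lceil(1+r)k\rceil$, so that $Q+1\le2^{k'}$. Set $R=4^{k'}$ and $m=8k'$.

Let $\Phi$ and $W$ belong to the masked tree. Let $\Phi'$ and $W'$ belong to an independent plain tree of depth $k'$, in a new variable $z'$. Define
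$$f(y,z,z')=\Big(1-\sigma\Big(\frac{\|y\|}R-2\Big)\Big)\Phi(y,z)+\sigma\Big(\frac{\|y\|}R-1\Big)\Phi'(z')+W(z)+W'(z').$$
Put $\bar E=\lceil36R^2/b^2\rceil$. Choose a multiple $N$ of $s$, of size at most $T^C$, such that
$$N\ge400st_0\bar E,\qquad N\ge900KR^2H^2(Q+1),\qquad2H\sqrt{\ln N}\,N^{-1/r}\le\tfrac1{12}.$$

*Smoothness and initial gap.* We have $\|\xi_i\|_\infty\le2H\sqrt{(\ln N)/N}$ except with probability $2/N$, and $\|\xi_i\|\le2H$ except with probability $1/N$. So the data are admissible except with probability $3K/N\le1/100$. For admissible data, Lemma 4 and (5.8) with $\rho=R$ give $[f]\le Ck^3$. Since $f(0)=\Phi(0,0)$ and $\Phi',W,W'\ge0$, we also have $f(0)-\inf f\le CkT$.

*Regularity of the queries.* For a query, write $\bar y=y$ if $\|y\|\le3R$, and $\bar y=0$ otherwise. In the second case, the answer does not involve $\Phi$.

Condition on all randomness except $\xi_i$. The answers depend on $\xi_i$ only through the numbers $\langle\xi_i,\bar y^t\rangle$. Orthonormalizing as in Lemma 7 places all the $\bar y^t$ in the span of $Q+1$ directions, along which the components of $\xi_i$ are independent $\mathcal N(0,H^2/N)$ variables. Hence
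$$\mathbb E\max_t\langle\xi_i,\bar y^t\rangle^2\le9R^2(Q+1)H^2/N.$$
By Markov's inequality and a union bound, except with probability $1/100$,
$$|\langle\xi_i,\bar y^t\rangle|\le1\quad\text{for all }i\text{ and all }t\le Q+1. \tag{5.10}$$

*Simulation.* Condition on $\Phi'$ and on the random numbers of the algorithm. A simulator works through the stages in order. When it starts stage $i$, with leaf $v$, it has read only the data of earlier stages and the keys preceding $v$. For each query, it obtains
$$\langle\lambda\mathbf 1_{S_i}+\xi_i,\bar y\rangle\quad\text{and}\quad S_i\cap E,\qquad\text{where }E=\{l:|\bar y_l|>b/2\}.$$
Note that $|E|\le\bar E$.

While it has been told at most $s/4$ elements of $S_i$, we have $\gamma_i(\bar y)=0$. It then answers using $\Phi^{(v)}$ in place of $\Phi$, with $\Psi_i(\bar y)$ replaced by
$$321D-\langle\lambda\mathbf 1_{S_i}+\xi_i,\bar y\rangle+\lambda\sum_{l\in S_i\cap E}\big(\bar y_l-\operatorname{cl}_{b'}(\bar y_l)\big).$$
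This number equals $\Psi_i(\bar y)$ whenever $|\langle\xi_i,\bar y\rangle|\le1$. The key $w_v$ is not needed, because $P_v$ is multiplied by $\gamma_i(\bar y)$.

Once it has been told more than $s/4$ elements, the stage ends. The simulator reads $S_i$, $\xi_i$ and all keys before the next leaf, and answers the current query using $\Phi^{(v)}$. When stage $K$ ends, it reads all remaining keys and stops.

The data of a stage are independent of everything seen before it starts. By Lemma 7, each stage ends within its first $t_0$ queries with probability at most $1/20$. Ending all stages within $Kt_0/2$ queries requires at least $K/2$ such short stages. By Markov's inequality, this has probability at most $1/10$.

Each simulated query is independent of the keys that are unread when it is made. There are at most $2^{k'}$ keys. By (5.1), the gates of all unread keys vanish at all queries, except with probability $4^{k'}e^{-3k'}$.

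Exclude these two events, and suppose that the true run satisfies (5.10). By induction, the two runs agree. The root key is still unread at the output, so the root gate of $\Phi$ vanishes there. By Lemma 6, applied conditionally on $\Phi$, the root gate of $\Phi'$ also vanishes there, except with probability $4^{k'+1}e^{-3k'}$. For large $k$, all exceptional probabilities add up to less than $1/5$.

*The output.* An output outside the domain of $h$ is not stationary. Inside the domain, subgradients of $h$ have zero components in $z$, in $z'$ and in every $y_l$ with $|y_l|<b$. The variables $z$ and $z'$ have dimension $O(k^2)$, so a Euclidean norm above $ck^{-3}$ in either of them gives a sup-norm above $ck^{-4}$.

If $\|y\|\ge2R$, then $\nabla_{z'}f=\nabla(\Phi'+W')$, and Lemma 5(a) applies. If $\|y\|<2R$, then $y$ is regular by (5.10), $\nabla_zf=\nabla_z(\Phi+W)$, and
$$\|\nabla_yf-\nabla_y\Phi\|\le Ck'2^{k'}/R\le\tfrac1{12}.$$
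Lemma 5(b) now completes the proof. □

*Proof of Theorem 3.* Keep $T=2^k$ and $H=T^{1/q}$. By Lemmas 4, 5(a) and 6, the plain function $\Phi+W$ with $m=8k$ satisfies the conclusion of Lemma 8 for every budget $Q\le H^q$. This holds with $h=0$, in dimension $O(k^2)$, even if gradients are returned.

We apply Lemma 8 with three choices of parameters.

| Variant | $\ell$ | $s$ | Order of $KH^2a^{r-2}$ |
|---|---|---|---|
| free | $\lceil k/(1+\beta)\rceil$ | $\lfloor H^{r/(1+\beta)}\rfloor$ | $H^{3+(r-2)/(1+\beta)}$ |
| free | $k$ | $\lfloor H^r\rfloor$ | $H^r$ |
| box | $\lceil k/(1+\beta)\rceil$ | $\lfloor H^r\rfloor$ | $H^{r+1}$ |

Since $H^{1/\beta}=2^{k/(1+\beta)}$, all three satisfy (5.4), and $K$ has order $H$ in the first and third rows. The first two rows also satisfy $a^q\le D$.

All four examples have Hölder constant at most $M_0=Ck^3$, gap at most $\Delta_0=CkT$, and tolerance $\epsilon_0=ck^{-4}$. Hence
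$$\kappa_0:=M_0^{1/(1+\beta)}\Delta_0^{\beta/(1+\beta)}/\epsilon_0\le C_1k^7H$$
for a constant $C_1$. Choose the largest $k$ with $C_1k^72^{k/q}\le\kappa$. Then $c\kappa/(\log\kappa)^7\le H\le\kappa$.

Replace $f$ by $\alpha f((x-x^0)/\alpha')$, and rescale the box accordingly, with $\alpha,\alpha'>0$ chosen to turn $(M_0,\Delta_0)$ into $(M,\Delta)$. Gradients and $G$ are multiplied by the same factor, so the tolerance becomes $G/\kappa_0\ge\epsilon$. Add unused variables to reach dimension $n$.

If the budget is below the corresponding bound, then with probability at least $4/5$ the random function satisfies both assumptions and the algorithm fails on it. For an algorithm as in the theorem, this probability is at most $1/3$. The plain example therefore proves (c). Together with the first two rows it proves (a), and together with the third it proves (b). □

*Remark 2.* A standard orthogonality argument shows that randomization is necessary. Let $L=0$, $h=0$, $x^0=0$ and $\kappa\ge3$. Run a deterministic algorithm with budget $Q\le n/2-1$ on the zero function. The orthogonal projector onto the complement of its queries and output has trace at least $n/2$. Its range therefore contains a unit vector $u$ with $\|u\|_\infty\ge1/\sqrt2$. The function $\Delta\sin(G\langle u,x\rangle/(2\Delta))$ satisfies both assumptions and produces the same run. Its gradient at the output is $Gu/2$, whose sup-norm exceeds $\epsilon$.

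## 6 Conclusions

Under Assumptions 1 and 2, we have determined the evaluation exponents for $\ell_p$-stationarity in high dimension, for every Hölder exponent and every $p>2$. They are $\nu$ for the composite problem and $\nu_0$ for $h=0$. In the worst case, an arbitrary nonseparable convex term has the same exponent as bound constraints. For $\beta\le1/2-1/p$, the absence of derivatives costs only logarithmic factors.

The results count evaluations of $f$ only. Each evaluation is accompanied by $O(n)$ arithmetic, Algorithm 1 solves a convex subproblem in all variables, and in a given application $L$, $M$ and $\Delta$ may depend on $n$. Unlike the method of [1], ours use these constants. Adapting to unknown constants, and finding the exact complexity in dimensions below those of Theorem 3, are left open.
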